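\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fm}{\mathfrak m}
\newcommand{\sA}{\mathsf A}
\newcommand{\sM}{\mathsf M}
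\newcommand{\sI}{\mathsf I}
\newcommand{\bO}{\mathbf O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Singular perturbations under partial observation]{Averaging of Hamilton-Jacobi equations in the Wasserstein space under partial observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal control of a slow-fast diffusion on the torus when both components are hidden and the controller sees only a noisy sensor. The drifts and the sensor are smooth, the volatilities are constant, and the unobserved noises are nondegenerate. We prove that, before the terminal time, the value functions converge to the unique viscosity solution of an effective Bellman equation in the Wasserstein space. The limit is not obtained by averaging the coefficients: the controller can acquire additional sensors, and a semilinear equation can have a fully nonlinear limit. For costs that are Lipschitz in a weak norm, the error is $O(\e^{1/8})$ in every dimension. If in addition the fast noise is independent of the observation noise, the error is $O(\e^{1/4-\eta})$ for every $\eta>0$, and the exponent $1/4$ cannot be increased in this class of problems.
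\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Fix $T>0$, $0<\e\le 1/2$, a compact metric space $A$, and independent Brownian motions $B^1,B^2$ in $\R^d$ and $B^0$ in $\R^n$. This paper concerns a controlled slow-fast diffusion $(X,Y)$ on $\T^d\times\T^d$ which is seen through a noisy sensor:
\begin{equation}\label{system}
\begin{cases}
dX_t=c(X_t,Y_t,\alpha_t)\,dt+\sigma_1dB^1_t+\sigma_{0,1}dB^0_t,\\[1mm]
dY_t=\frac1\e f(X_t,Y_t,\alpha_t)\,dt+\frac1{\sqrt\e}\big(\sigma_2dB^2_t+\sigma_{0,2}dB^0_t\big),\\[1mm]
dO_t=h(X_t,Y_t,\alpha_t)\,dt+dB^0_t .
\end{cases}
\end{equation}
The four matrices are constant. The control $\alpha$ takes values in $A$ and is adapted to the observation $O$. If $(X_{t_0},Y_{t_0})$ has law $m$ and $m_t$ is the law of $(X_t,Y_t)$ given the observations up to time $t$, the value of the problem is
\begin{equation}\label{value}
U^\e(t_0,m)=\inf_\alpha\E^\alpha\Big[\int_{t_0}^T\cF(m_t,\alpha_t)\,dt+\cG(m_T)\Big].
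\end{equation}
Costs that are linear in the measure give the classical problem of control with partial information \cite{Ben}. The case $h=0$ is a mean field control problem in which the control is adapted to the common noise.

The dynamic programming equation for \eqref{value} is posed in $[0,T]\times\cP(\T^{2d})$ and reads
\begin{equation}\label{HJ1}
-\partial_tU^\e+\sup_{\alpha\in A}\Big\{-\cF(m,\alpha)-\int\mathscr A^{\e,\alpha}\frac{\delta U^\e}{\delta m}\,dm-\frac12\sum_{i=1}^n\frac{\delta^2U^\e}{\delta m^2}[\mathsf n_i,\mathsf n_i]\Big\}=0,\qquad U^\e(T,\cdot)=\cG.
\end{equation}
Here $\mathscr A^{\e,\alpha}$ is the generator of $(X,Y)$, and
$\mathsf n=(h-m(h))m-\sigma_{0,1}^\top D_xm-\e^{-1/2}\sigma_{0,2}^\top D_ym$. We determine the limit of $U^\e$ as $\e\to0$ and estimate the error.

Our starting point is the work of Zitridis \cite{Z}, who treated the analogous singular perturbation problem for mean field control, with controls adapted to all the noises. There the supremum lies under the integral. The cell problem is therefore an elliptic equation on $\T^d$ for each value of $x$, and the limit is a semilinear equation covered by the comparison principle of \cite{DJS}. Fully nonlinear Hamiltonians and terminal costs depending on the joint law are left open in \cite{Z}. Both occur in \eqref{HJ1}. Moreover, one control now serves all values of $(x,y)$, so the cell problem is infinite dimensional. Rates for the homogenization of first order equations in the Wasserstein space are obtained in \cite{DEHZ}. For fully observed problems in finite dimensions we refer to \cite{Kus,AB,BG}.

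Without controls and with $\sigma_{0,2}=0$, the filter of the slow variable is approximated by the filter with averaged coefficients; see \cite[Chapter 6]{Kus} and \cite{INPY,BNP}. Bellman equations for partially observed problems with one time scale are studied in \cite{Lio,GS,BCFP}, and more recently in \cite{BEHZ1,BEHZ2}. We have not found in the literature an averaging theorem for control problems in which the slow variable is hidden and the control acts on the fast one.

\subsection{Main results}
The fast state of our problem is the family, indexed by $x$, of the conditional densities of the fast variable when the slow one is frozen at $x$. On the fast time scale it solves
\begin{equation}\label{flow}
d\nu_r=\Big[\tfrac12\tr\big((\sigma_2\sigma_2^\top+\sigma_{0,2}\sigma_{0,2}^\top)D^2_{yy}\nu_r\big)-\dv_y\big(f(x,y,\alpha_r)\nu_r\big)\Big]dr-\sigma_{0,2}^\top D_y\nu_r\cdot d\omega_r,\qquad\nu_0\equiv1,
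\end{equation}
where $\omega$ is a Brownian motion and $\alpha$ is adapted to it. The process $\nu_r(x,y)$ stays in a compact set $\cN$ of smooth functions (Lemma \ref{lem:flow}). Set $\cZ=\cN\times A$. Let $\Theta\subset\cP(\cZ)$ be the closed convex hull of all limit points, as $R\to\infty$, of the occupation measures
\[
\frac1R\,\E\int_0^R\delta_{(\nu_r,\alpha_r)}\,dr ,
\]
where the control may depend on $R$. For $z=(\nu,\alpha)\in\cZ$ and a measure $\mu$ on $\T^d$, write
\[
c^z(x)=\int c(x,y,\alpha)\nu(x,y)dy,\qquad h^z(x)=\int h(x,y,\alpha)\nu(x,y)dy,\qquad \mu\otimes\nu=\mu(dx)\nu(x,y)dy .
\]
The effective terminal cost is
\begin{equation}\label{Gbar}
\overline\cG(\mu)=\lim_{R\to\infty}\inf_\alpha\E\big[\cG(\mu\otimes\nu_R)\big].
\end{equation}
Put $a=\frac12(\sigma_1\sigma_1^\top+\sigma_{0,1}\sigma_{0,1}^\top)$ and $\mathsf n^z=(h^z-\mu(h^z))\mu-\sigma_{0,1}^\top D\mu$. The effective equation, posed in $[0,T]\times\cP(\T^d)$, is
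\begin{equation}\label{HJ2}
\begin{cases}
\displaystyle-\partial_tU+\sup_{\theta\in\Theta}\int_\cZ\Big\{-\cF(\mu\otimes\nu,\alpha)-\int\big(c^z\cdot D_\mu U+\tr(aD_xD_\mu U)\big)d\mu\\
\displaystyle\hspace{6.5cm}-\frac12\sum_{i=1}^n\frac{\delta^2U}{\delta\mu^2}[\mathsf n^z_i,\mathsf n^z_i]\Big\}\theta(dz)=0,\\
U(T,\cdot)=\overline\cG.
\end{cases}
\end{equation}

The assumptions are stated in Section \ref{sec:assumptions}. In short, \textbf{(A)} asks for smooth $c,f,h$, invertible $\sigma_1,\sigma_2$ and continuous costs, and \textbf{(L)} asks that the costs be Lipschitz for the dual norm of $C^{2d+8}$.

\begin{theorem}\label{main}
Assume \textbf{(A)}. Then the limit \eqref{Gbar} exists, the comparison principle holds for bounded viscosity sub- and supersolutions of \eqref{HJ2}, and \eqref{HJ2} has a unique bounded viscosity solution $U$. For every $T'<T$,
\[
U^\e(t,m)\longrightarrow U(t,\pi^1_*m)\quad\text{uniformly in }[0,T']\times\cP(\T^{2d}),
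\]
where $\pi^1_*m$ is the $x$-marginal of $m$. If \textbf{(L)} also holds, then
\[
|U^\e(t,m)-U(t,\pi^1_*m)|\le C\e^{1/8}\quad\text{for }t\le T-\sqrt\e .
\]
\end{theorem}

When the fast noise is independent of the observation noise, we find the optimal exponent.

\begin{theorem}\label{sharp}
\textup{(i)} Assume \textbf{(A)}, \textbf{(L)} and $\sigma_{0,2}=0$. For every $\eta>0$ there is a constant $C_\eta$ such that, for $t\le T-\sqrt\e$ and all $m$,
\[
-C\e^{1/4}\le U^\e(t,m)-U(t,\pi^1_*m)\le C_\eta\,\e^{1/4-\eta}.
\]
\textup{(ii)} For every $\eta>0$ there are data satisfying these assumptions with $d=2$, a measure $m$ and a constant $c_\eta>0$ such that
$U^\e(0,m)-U(0,\pi^1_*m)\ge c_\eta\,\e^{1/4+\eta}$ for all small $\e$.
\end{theorem}

\begin{remark}\label{rem:sensors}
We show that $U$ is itself the value of a partially observed problem. Its control $\theta_t$ takes values in $\Theta$, and its signal and observations are
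\begin{gather*}
dX_t=c^{\theta_t}(X_t)dt+\sigma_1dB^1_t+\sigma_{0,1}dB^0_t,\\
dO_t=h^{\theta_t}(X_t)dt+dB^0_t,\qquad dO^j_t=\gamma_j^{\theta_t}(X_t)dt+d\beta^j_t\quad(j\ge1).
\end{gather*}
Here $c^\theta,h^\theta$ are the means of $c^z,h^z$ under $\theta$, the $\beta^j$ are new independent Brownian motions, and
\begin{equation}\label{gamma}
\sum_j\gamma^\theta_j(x)\gamma_j^\theta(x')=\int_\cZ(h^z-h^\theta)(x)\cdot(h^z-h^\theta)(x')\,\theta(dz).
\end{equation}
Thus the limit has a possibly infinite family of additional controlled sensors. New noises arise in a similar way when a controlled volatility is relaxed \cite{EM}.
\end{remark}

Convergence in law of a signal and its observation need not imply convergence of the filters \cite{Gog}. The next example shows that a controller can exploit this, even with independent noises and with no direct action on the sensor or on the slow variable.

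\begin{corollary}\label{cor}
There are data satisfying \textbf{(A)} and \textbf{(L)}, with $d=n=1$, $c=0$, $\cF=0$, $\sigma_{0,1}=\sigma_{0,2}=0$ and $h$ independent of $\alpha$, for which the following hold.
\begin{enumerate}
\item[(i)] $\E^\alpha\sup_{t\le T}|\int_0^th(X_r,Y_r)dr|^2\le C\e$ for all controls. Thus the observation converges to pure noise.
\item[(ii)] Equation \eqref{HJ1} is semilinear, while for some $\iota^*>0$ and $\psi(x)=\cos2\pi x$ equation \eqref{HJ2} is
\[
-\partial_tU-\frac12\int D_xD_\mu U\,d\mu-\frac{\iota^*}2\min\Big\{0,\frac{\delta^2U}{\delta\mu^2}\big[(\psi-\mu(\psi))\mu,(\psi-\mu(\psi))\mu\big]\Big\}=0 .
\]
\item[(iii)] For the uniform initial law $m$, $\lim_{\e\to0}U^\e(0,m)$ is strictly smaller than the value of the problem with $h=0$.
\end{enumerate}
\end{corollary}

The proofs use no corrector. As in the occupation measure approach to averaging \cite{BG}, we split time into blocks, and we then compare two control problems that have the same slow state. Theorem \ref{main} adapts the mollification of subsolutions of Krylov \cite{Kry}, with a Gaussian measure on a negative Sobolev space as the mollifier. For blocks of length $\tau$, this argument loses $\tau^{1/6}$. Even the order $\tau^{1/4}$, proved in \cite{JPR} for piecewise constant controls, would not give Theorem \ref{sharp}.

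To reach $\tau^{1/2}$, we replace the Taylor expansion by an exact identity. The Gaussian mollifier is written as the martingale increment of one problem plus a conditionally Gaussian remainder, and the other problem then restores the covariance that was removed. The device of completing a quadratic variation comes from martingale central limit theorems \cite{Bol}. To realize a prescribed occupation measure in a short time we use the cutting argument of Burago \cite{Bur}, which Tran and Yu \cite{TY} applied to periodic homogenization.

\subsection{Extensions and Outlook}
If $\cG$ depends only on $\pi^1_*m$, then $\overline\cG=\cG$, and the convergence and the rates hold up to $t=T$. Indeed, under \textbf{(L)}, both values are within $C\sqrt{T-t}$ of $\cG$. The following questions are not settled here.
\begin{itemize}
\item The optimal exponent when $\sigma_{0,2}\ne0$. Over all data satisfying \textbf{(A)} and \textbf{(L)}, our results place it between $1/8$ and $1/4$.
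\item The optimal exponent for linear costs. The examples in Theorem \ref{sharp}(ii) have nonlinear costs, and their number of sensors grows as $\eta\to0$.
\item Drifts that depend on the conditional law of the slow variable, as they do in \cite{Z}. In this paper the conditional law enters only through the costs.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:assumptions} contains the assumptions and the precise formulation of \eqref{value}. Section \ref{sec:viscosity} introduces the effective control problem and viscosity solutions. The main results are proved in Section \ref{sec:proofs}. The appendices contain two facts on Gaussian measures and the proofs of three technical lemmas.

\section{Notation and Assumptions}\label{sec:assumptions}

\noindent\textbf{Notation.} We write $\cM$ for the cone of finite nonnegative measures on $\T^d$, $\rho(\psi)=\int\psi\,d\rho$ and $|\rho|=\rho(1)$. A function $G$ of a probability measure is extended to finite measures by $\widetilde G(\rho)=|\rho|G(\rho/|\rho|)$ and $\widetilde G(0)=0$. The dual norm of $C^j$ is $\|\cdot\|_{C^{-j}}$, and the norm of $H^j(\T^d)$ is $\|\cdot\|_j$. For sequences in $H^j$, $\|\cdot\|_j$ is the $\ell^2(H^j)$ norm. We fix
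\[
k=d+5,\qquad s=2d+8 .
\]
Then $\|\rho\|_{4-k}\le C|\rho|$ on $\cM$, and the embedding $H^{-k}\subset H^{2-s}$ is Hilbert--Schmidt. On $\cM$, the norms $\|\cdot\|_{-k}$ and $\|\cdot\|_{-s}$ induce the weak topology, and the sets $\{|\rho|\le R\}$ are compact. Constants $C$ never depend on $\e$, on the controls, or on the parameters $\tau,\delta,N$ introduced below.

\medskip
\noindent\textbf{Assumptions.} Assumption \textbf{(A)} consists of the following three conditions.

\smallskip
(A1) The functions $c,f:\T^{2d}\times A\to\R^d$ and $h:\T^{2d}\times A\to\R^n$ are smooth in $(x,y)$. They and all their $(x,y)$-derivatives are continuous on $\T^{2d}\times A$.

(A2) $\sigma_1,\sigma_2$ are invertible $d\times d$ matrices, and $\sigma_{0,1},\sigma_{0,2}$ are $d\times n$ matrices.

(A3) $\cF:\cP(\T^{2d})\times A\to\R$ and $\cG:\cP(\T^{2d})\to\R$ are continuous.

\smallskip\noindent
For the rates we also assume

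\smallskip
\textbf{(L)} $|\cF(m,\alpha)-\cF(m',\alpha)|+|\cG(m)-\cG(m')|\le C\|m-m'\|_{C^{-s}}$ for all $m,m',\alpha$.

\begin{remark}
Condition \textbf{(L)} holds for integrals of smooth functions, and for Lipschitz functions of finitely many such integrals. It implies that $\widetilde\cF$ and $\widetilde\cG$ are Lipschitz for the same norm.
\end{remark}

\noindent\textbf{The control problem.} We use the reference probability formulation \cite{Ben,BC}. Under a probability $\Q$, with expectation $\E$, let $B^1,B^2,O$ be independent Brownian motions started at time $t_0$, independent of $(X_{t_0},Y_{t_0})\sim m$. A control is an $A$-valued progressively measurable functional of $O$. The pair $(X,Y)$ solves \eqref{system} with $dB^0_t$ replaced by $dO_t-h(X_t,Y_t,\alpha_t)dt$. Let $Z$ be the stochastic exponential of $\int h(X_t,Y_t,\alpha_t)\cdot dO_t$. Then $\E^\alpha$ is the expectation under $Z_T\Q$. With the unnormalized filter $\fm_t(\psi)=\E[Z_t\psi(X_t,Y_t)\,|\,O]$, we have $m_t=\fm_t/|\fm_t|$ and
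\begin{equation}\label{value2}
U^\e(t_0,m)=\inf_\alpha\E\Big[\int_{t_0}^T\widetilde\cF(\fm_t,\alpha_t)dt+\widetilde\cG(\fm_T)\Big].
\end{equation}
By the Zakai equation, the marginal $\rho^\e_t=\pi^1_*\fm_t$ satisfies, for smooth $\psi=\psi(x)$,
\begin{equation}\label{marginal}
d\rho^\e_t(\psi)=\fm_t\big(\tr(aD^2\psi)+c\cdot D\psi\big)dt+\fm_t\big(h\psi+\sigma_{0,1}^\top D\psi\big)\cdot dO_t .
\end{equation}

\noindent\textbf{The fast flow.} Equation \eqref{flow} is understood path by path. For a continuous path $\omega$ and a measurable path $\alpha$, $\nu_r(x,\cdot)$ is the density of $\widehat Y_r$, where
\begin{equation}\label{frozen}
d\widehat Y_r=f(x,\widehat Y_r,\alpha_r)dr+\sigma_2dB^2_r+\sigma_{0,2}d\omega_r,\qquad\widehat Y_0\sim\nu_0(x,\cdot).
\end{equation}

\begin{lemma}\label{lem:flow}
Assume \textup{(A1)} and \textup{(A2)}. There are $C,\kappa>0$ such that, for all $x,\omega,\alpha$, the laws at time $r$ of two solutions of \eqref{frozen} with arbitrary initial laws differ by at most $Ce^{-\kappa r}$ in total variation. If $\nu_0\equiv1$, then for every $j$ the function $\nu_r$ is bounded in $C^j(\T^{2d})$, uniformly in $r,\omega,\alpha$.
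\end{lemma}

The proof is in Appendix \ref{app:tech}. We let $\cN$ be the closure of the set of these $\nu_r$ for the norm $\|\nu\|_*=\sup_x\|\nu(x,\cdot)\|_{L^1}$. This set is compact, bounded in every $C^j$, and invariant under the flow. For a continuous $\Phi:\cZ\to\R$, we write $\Lip(\Phi)$ for its Lipschitz constant in $\nu$ for $\|\cdot\|_*$, taken uniformly in $\alpha$.

\section{On viscosity solutions}\label{sec:viscosity}

We write \eqref{HJ2} in terms of unnormalized measures, for which the dynamics is linear. For $z=(\nu,\alpha)$ put
\[
K^z(x,x')=h^z(x)\cdot h^z(x'),\qquad F^z(\rho)=\widetilde\cF(\rho\otimes\nu,\alpha).
\]
For $\theta\in\cP(\cZ)$, the symbols $c^\theta,h^\theta,K^\theta,F^\theta$ denote means under $\theta$. We identify $z$ with $\delta_z$. Lemma \ref{lem:flow} gives $\|(\rho-\rho')\otimes\nu\|_{C^{-s}}\le C\|\rho-\rho'\|_{-s}$. Hence, under \textbf{(L)},
\begin{equation}\label{Flip}
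|F^z(\rho)-F^z(\rho')|\le C\|\rho-\rho'\|_{-s},\qquad\Lip\big(z\mapsto F^z(\rho)\big)\le C|\rho| .
\end{equation}

To construct the sensors in \eqref{gamma}, let $S_\theta$ be the sum over $i$ of the covariance operators of $h_i^z$ under $\theta$ in the Hilbert space $H^{s+d+2}$. Set $\gamma^\theta_j=S_\theta^{1/2}e_j$ for a fixed orthonormal basis $(e_j)$. These functions are Borel in $\theta$, and $\sum_j\|\gamma_j^\theta\|_{C^{s+1}}^2\le C$. Define
\[
\sA^\theta\rho=\tr(aD^2\rho)-\dv(c^\theta\rho),\qquad \sM^\theta\rho=\big(h^\theta\rho-\sigma_{0,1}^\top D\rho,\ \gamma_1^\theta\rho,\ \gamma^\theta_2\rho,\dots\big).
\]
The covariance of the noise is the following quadratic form on $H^k$:
\begin{equation}\label{q}
\begin{split}
q^\theta(\rho)[\psi]=\sum_j\langle\sM_j^\theta\rho,\psi\rangle^2={}&\iint K^\theta(x,x')\psi(x)\psi(x')\rho(dx)\rho(dx')\\
&+2\rho(h^\theta\psi)\cdot\rho(\sigma_{0,1}^\top D\psi)+|\rho(\sigma_{0,1}^\top D\psi)|^2 .
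\end{split}
\end{equation}
It is affine in $\theta$. So is the generator
\[
\cL^\theta\phi(\rho)=D\phi(\rho)[\sA^\theta\rho]+\frac12\sum_jD^2\phi(\rho)[\sM^\theta_j\rho,\sM^\theta_j\rho],
\]
where $D\phi$ and $D^2\phi$ are Fr\'echet derivatives in $H^{-k}$.

Let $\bO=(O,O^1,O^2,\dots)$ be the canonical sequence of independent Brownian motions. For a progressively measurable $\cP(\cZ)$-valued process $\theta$, consider
\begin{equation}\label{zakai}
d\rho_r=\sA^{\theta_r}\rho_r\,dr+\sM^{\theta_r}\rho_r\cdot d\bO_r,\qquad\rho_0=\rho\in\cM .
\end{equation}
This is the Zakai equation of the system in Remark \ref{rem:sensors}. The next lemma is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:zakai}
Assume \textup{(A1)} and \textup{(A2)}. The following hold for times in $[0,T+3]$, uniformly in $\theta$.

\textup{(i)} Equation \eqref{zakai} has a unique continuous $\cM$-valued solution. For $p\ge2$,
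\[
\E\sup_r|\rho_r|^p\le C_p|\rho|^p,\qquad\E\sup_{r\le r'\le r+t}\|\rho_{r'}-\rho_r\|_{2-k}^p\le C_p|\rho|^pt^{p/2}.
\]
The same bounds hold for $\rho^\e$.

\textup{(ii)} Let $\Delta$ be an adapted process which is square integrable in $H^{2-s}$ and satisfies
$d\Delta=(\sA^\theta\Delta+e^0)dr+(\sM^\theta\Delta+e^1)\cdot d\bO$ in $H^{-s}$. Then
\[
\E\|\Delta_r\|_{-s}^2\le e^{Cr}\|\Delta_0\|_{-s}^2+C\,\E\int_0^r\big(\|e^0\|_{-s}^2+\|e^1\|_{-s}^2\big).
\]
\end{lemma}

The effective value function is defined by
\begin{equation}\label{effvalue}
\widetilde U(t,\rho)=\inf_{\theta_r\in\Theta}\E\Big[\int_0^{T-t}F^{\theta_r}(\rho_r)dr+\widetilde{\overline\cG}(\rho_{T-t})\Big].
\end{equation}
It is homogeneous of degree one in $\rho$, and $U$ is its restriction to $\cP(\T^d)$.

If $u$ is a smooth function on $\cP(\T^d)$ and $\mu\in\cP(\T^d)$, then
$D^2\widetilde u(\mu)[v,v]=\frac{\delta^2u}{\delta\mu^2}[v-v(1)\mu,v-v(1)\mu]$. Therefore a smooth $u$ solves the equation in \eqref{HJ2} if and only if $\phi=\widetilde u$ solves
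\begin{equation}\label{HJ3}
-\partial_t\phi+\sup_{\theta\in\Theta}\big\{-\cL^\theta\phi-F^\theta\big\}=0\quad\text{in }[0,T)\times(\cM\setminus\{0\}).
\end{equation}

\begin{definition}\label{def:visc}
A bounded upper (resp.\ lower) semicontinuous function $u$ on $[0,T]\times\cP(\T^d)$ is a viscosity subsolution (resp.\ supersolution) of \eqref{HJ2} if the following hold.
\begin{itemize}
\item $u(T,\cdot)\le\overline\cG$ (resp.\ $\ge$).
\item Let $t<T$, $\rho\in\cM\setminus\{0\}$, and let $\phi$ be $C^{1,2}$ near $(t,\rho)$ in $\R\times H^{-k}$. If $\widetilde u-\phi$ has a local maximum (resp.\ minimum) at $(t,\rho)$ relative to $[0,T)\times\cM$, then the left side of \eqref{HJ3} is $\le0$ (resp.\ $\ge0$) at $(t,\rho)$.
\end{itemize}
A viscosity solution is a function that is both a subsolution and a supersolution.
\end{definition}

\section{Proof of the main results}\label{sec:proofs}

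We assume \textbf{(A)} and \textbf{(L)} in this section, except in the last step of the proof of Theorem \ref{main}.

\subsection{Formal calculation}
On a time interval of length $\tau$ with $\e\ll\tau\ll1$, the slow variable and the likelihood hardly change. One therefore expects $\fm_t\approx\rho_t\otimes\nu_t$, where $\nu$ is the flow \eqref{flow} run at speed $1/\e$. By \eqref{marginal}, $\rho$ should then solve \eqref{zakai} with $\theta_t=\delta_{(\nu_t,\alpha_t)}$. For a smooth continuation value $\phi$, the cost of the interval is approximately
\[
\phi(\rho)+\E\int_0^\tau\Phi(\nu_t,\alpha_t)dt,\qquad\text{where }\Phi(z)=\cL^z\phi(\rho)+F^z(\rho).
\]
Minimizing the integral is an ergodic control problem, whose value is close to $\tau\min_\Theta\theta(\Phi)$. This leads to \eqref{HJ3}. The function $\Phi$ contains a term quadratic in $\nu$, so the mean of $\nu$ does not determine the limit.

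\subsection{The cell problem}
Parts (i) and (ii) below correspond to ergodicity and stabilization in the sense of \cite{AB}.

\begin{proposition}\label{prop:cell}
\textup{(i)} For every continuous $\Phi$ with $\Lip(\Phi)<\infty$ and every $R>0$,
\[
\Big|\frac1R\inf_\alpha\E\int_0^R\Phi(\nu_r,\alpha_r)dr-\min_{\theta\in\Theta}\theta(\Phi)\Big|\le\frac{C\Lip(\Phi)}R .
\]
\textup{(ii)} The limit \eqref{Gbar} exists, with error at most $Ce^{-\kappa R}$, and $\widetilde{\overline\cG}$ is Lipschitz for $\|\cdot\|_{-s}$.

\noindent Suppose now that $\sigma_{0,2}=0$. For a deterministic control set $\theta^{\alpha,R}=\frac1R\int_0^R\delta_{(\nu_r,\alpha_r)}dr$.

\noindent\textup{(iii)} For all $\alpha$ and $R$ there is $\theta\in\Theta$ such that $|\theta^{\alpha,R}(\Phi)-\theta(\Phi)|\le C\Lip(\Phi)/R$ for all $\Phi$.

\noindent\textup{(iv)} Given $\theta\in\Theta$, $R>0$ and $\Phi_1,\dots,\Phi_\ell$ with $\Lip(\Phi_i)\le1$, there is a deterministic control such that $|\theta^{\alpha,R}(\Phi_i)-\theta(\Phi_i)|\le C\ell/R$ for all $i$.
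\end{proposition}

\begin{proof}
We use the following consequence of Lemma \ref{lem:flow}. Suppose that at some time the state is replaced by another element of $\cN$, while the paths $\omega,\alpha$ are kept. Then the integral of $\Phi$ over any later interval changes by at most $C\Lip(\Phi)$.

\smallskip\noindent\textit{Step 1.} (proof of (i))
Let $v_R=\inf_\alpha\E\int_0^R\Phi$. If the flow on $[0,R+R']$ is reset to $1$ at time $R$, the infimum becomes $v_R+v_{R'}$, by conditioning and concatenation. Hence $|v_{R+R'}-v_R-v_{R'}|\le C\Lip(\Phi)$. Fekete's lemma, applied to $\pm v_R+C\Lip(\Phi)$, gives a number $v$ with $|v_R-Rv|\le C\Lip(\Phi)$. Every limit $\theta$ of occupation measures satisfies $\theta(\Phi)\ge v$, with equality for limits along almost optimal controls. Thus $v=\min_\Theta\theta(\Phi)$.

\smallskip\noindent\textit{Step 2.} (proof of (ii))
Let $g_R=\inf_\alpha\E[\cG(\mu\otimes\nu_R)]$. Resetting the flow at time $R'$ gives $|g_{R+R'}-g_R|\le Ce^{-\kappa R}$. The Lipschitz bound holds for each $R$, as in \eqref{Flip}, and passes to the limit.

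\smallskip\noindent\textit{Step 3.} (proof of (iii))
By (i), $\min_{\theta\in\Theta}(\theta-\theta^{\alpha,R})(\Phi)\le C/R$ whenever $\Lip(\Phi)\le1$. The set of these $\Phi$ is convex and symmetric, and $\Theta$ is convex and compact. The minimax theorem gives (iii).

\smallskip\noindent\textit{Step 4.} (proof of (iv))
Let $\mathbf\Phi=(\Phi_1,\dots,\Phi_\ell)$ and $S_L=\{\theta^{\alpha,L}(\mathbf\Phi):\alpha\text{ deterministic}\}$. We use the maximum norm on $\R^\ell$. Since the flow does not involve $\omega$, the infimum in (i) may be taken over deterministic controls. By (i) and separation, $\theta(\mathbf\Phi)$ is within $C/L'$ of the convex hull of $S_{L'}$. Concatenating controls of length $L'$ in suitable proportions gives $\limsup_{L\to\infty}\dist(\theta(\mathbf\Phi),S_L)\le C/L'$. As $L'$ is arbitrary, this distance tends to zero.

The Hobby--Rice theorem \cite{HR} states that, given $\ell+1$ integrable functions on an interval, some $\{\pm1\}$-valued function with at most $\ell+1$ sign changes is orthogonal to all of them. Apply it on $[0,2L]$ to the constant $1$ and the functions $\Phi_i(\nu_r,\alpha_r)$. We obtain at most $\ell+1$ intervals, of total length $L$, that carry exactly half of $\int_0^{2L}\mathbf\Phi$. Concatenating the corresponding pieces of the control shows that each point of $S_{2L}$ is within $C\ell/L$ of $S_L$. Summing over $L=2^jR$, $j\ge0$, proves (iv).
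\end{proof}

\subsection{Comparison of block problems}\label{sec:blocks}
Fix $\tau\in(0,1]$ and a terminal cost $g:\cM\to\R$ which is homogeneous of degree one and Lipschitz for $\|\cdot\|_{-s}$. We use only the continuity and homogeneity of $F$ and \eqref{Flip}, so everything in this subsection also applies to $-F$.

A \emph{block family} is a nonempty set $\fB$ of progressively measurable $\cP(\cZ)$-valued processes on $[0,\tau]$. For $\theta\in\fB$ we write $\bar\theta=\frac1\tau\int_0^\tau\theta_rdr$. The values of $\fB$ are defined, for $N\tau\le T+3$, by
\begin{equation}\label{recursion}
V_0=g,\qquad V_{N+1}(\rho)=\inf_{\theta\in\fB}\E\Big[\int_0^\tau F^{\theta_r}(\rho_r)dr+V_N(\rho_\tau)\Big].
\end{equation}
By Lemma \ref{lem:zakai}(ii), the $V_N$ are uniformly Lipschitz for $\|\cdot\|_{-s}$. Moreover, $V_N$ is the infimum of the cost over $[0,N\tau]$ among processes whose restriction to each block, given the past, belongs to $\fB$. One inequality follows by conditioning. The other follows by pasting almost optimal controls along a countable partition of $\cM$ into sets of small diameter.

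We use two families. The first, $\fB^0$, consists of all $\Theta$-valued processes. The second, $\fB^\e$, consists of the processes $\theta_r=\delta_{(\nu_r,\alpha_r)}$, where $\alpha$ is progressively measurable and $\nu$ is the \emph{accelerated flow}. By this we mean the flow \eqref{flow} started from $1$, run at speed $1/\e$, and driven by $\e^{-1/2}O$. The noises $O^j$ do not enter the dynamics of $\fB^\e$. Fixing their paths shows that they may also be dropped from its controls.

For $0<\delta\le1$ and a large constant $C_*$, set $\Lambda_N=e^{C_*N\tau}$ and
\[
\widehat V_N(\zeta)=\sup_{\rho'\in\cM}\Big\{V_N(\rho')-\frac{\Lambda_N}\delta\|\zeta-\rho'\|_{-s}^2\Big\},\qquad\zeta\in H^{-s}.
\]
The Lipschitz bound gives
\begin{equation}\label{close}
|\widehat V_N(\zeta)-V_N(\rho)|\le C\big(\delta+\delta^{-1}\|\zeta-\rho\|_{-s}^2\big)\qquad\text{for all }\rho\in\cM .
\end{equation}
The function $\widehat V_N+\delta^{-1}\Lambda_N\|\cdot\|_{-s}^2$ is convex. Hence, for a centered random vector $\xi'$,
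\begin{equation}\label{addnoise}
\widehat V_N(\zeta)\le\E\,\widehat V_N(\zeta+\xi')+C\delta^{-1}\E\|\xi'\|_{-s}^2 .
\end{equation}
Finally, denote the increment of \eqref{zakai} with frozen state by
\[
\Xi^\theta_r(\rho)=\int_0^r\sA^{\theta_{r'}}\rho\,dr'+\int_0^r\sM^{\theta_{r'}}\rho\cdot d\bO_{r'},\qquad\Xi^\theta(\rho)=\Xi^\theta_\tau(\rho).
\]
It satisfies $\E\|\Xi_r^\theta(\rho)\|_{-k}^p\le C_p\tau^{p/2}|\rho|^p$.

\begin{lemma}\label{lem:robust}
If $C_*$ is large enough, then for all $\theta\in\fB$, $\rho\in\cM$, $\zeta\in H^{2-s}$ and $b\in H^{-k}$,
\[
\widehat V_{N+1}(\zeta)\le\E\big[\widehat V_N(\zeta+\tau b+\Xi^\theta(\rho))+\tau F^{\bar\theta}(\rho)\big]+C\tau\big(\delta+\delta^{-1}\mathcal E\big),
\]
where $\mathcal E=\|\zeta-\rho\|_{2-s}^2+\tau|\rho|^2+\|b\|_{-k}^2$.
\end{lemma}

\begin{proof}
Put $\zeta_r=\zeta+rb+\Xi_r^\theta(\rho)$, so that $\E\|\zeta_r-\rho\|_{2-s}^2\le C\mathcal E$. Let $\rho'_r$ solve \eqref{zakai} from an arbitrary $\rho'\in\cM$. Lemma \ref{lem:zakai}(ii) applies to $\Delta_r=\zeta_r-\rho'_r$, with $e^0=b+\sA^\theta(\rho-\zeta_r)$ and $e^1=\sM^\theta(\rho-\zeta_r)$. It gives
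\[
\E\|\Delta_r\|_{-s}^2\le e^{C\tau}\|\Delta_0\|_{-s}^2+C\tau\mathcal E\qquad(r\le\tau),
\]
with $C$ independent of $C_*$. We also have
\begin{align*}
F^{\theta_r}(\rho_r')&\le F^{\theta_r}(\rho)+C\delta+\delta^{-1}\big(\|\Delta_r\|_{-s}^2+\|\zeta_r-\rho\|_{-s}^2\big),\\
V_N(\rho'_\tau)&\le\widehat V_N(\zeta_\tau)+\delta^{-1}\Lambda_N\|\Delta_\tau\|_{-s}^2 .
\end{align*}
Insert these bounds in \eqref{recursion}. The coefficient of $\delta^{-1}\|\zeta-\rho'\|_{-s}^2$ is at most $(\Lambda_N+\tau)e^{C\tau}$, and this is at most $\Lambda_{N+1}$ if $C_*\ge C+1$. Move that term to the left and take the supremum over $\rho'$.
\end{proof}

For $\mu\in\cP(\T^d)$ and $\theta,\theta'\in\cP(\cZ)$, let
\[
\mathsf d_\mu(\theta,\theta')=\|c^\theta-c^{\theta'}\|_\infty+\|h^\theta-h^{\theta'}\|_\infty+\|K^\theta-K^{\theta'}\|_\infty+|F^\theta(\mu)-F^{\theta'}(\mu)| .
\]
The next proposition is the central estimate of the paper.

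\begin{proposition}\label{prop:compare}
Let $\fB,\fB'$ be block families with values $V_N,V_N'$, and let $0<\delta\le1$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\tau\le\delta^6$, and for every continuous $\Phi$ with $\Lip(\Phi)<\infty$,
\[
\inf_{\theta\in\fB}\E\,\bar\theta(\Phi)\le\inf_{\theta'\in\fB'}\E\,\bar\theta'(\Phi)+C_0\delta^2\Lip(\Phi).
\]
\item[(b)] $\tau\le\delta^2$, and for every $\mu$, every $\theta'\in\fB'$ and every realization of $\bar\theta'$, there is a deterministic $\theta\in\fB$ with $\mathsf d_\mu(\bar\theta,\bar\theta')\le C_0\delta^2$.
\end{enumerate}
Then $V_N\le V_N'+C\delta$ on $\cP(\T^d)$, where $C$ depends on $C_0$ and on the Lipschitz constant of $g$.
\end{proposition}

\begin{proof}
Let $\xi$ be the centered Gaussian vector in $H^{2-s}$ with covariance $\sI[\psi]=\|\psi\|_k^2$ (Appendix \ref{app:gauss}). For $\zeta\in H^{-k}$, $\lambda>0$ and $\rho\in\cM$, set
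\[
W_N(\zeta,\lambda)=\E\,\widehat V_N(\zeta+\sqrt\lambda\,\xi),\qquad w=1+|\rho|+\delta^{-1}\|\zeta-\rho\|_{-k}.
\]
We first show that $W$, which is built from $\fB$, satisfies a one-block inequality for every $\theta'\in\fB'$.

\smallskip\noindent\textit{Step 1.} (one block in case (a))
Write $W_N=W_N(\cdot,\delta^2)$. By \eqref{close} and \eqref{CM}, the derivatives in $H^{-k}$ satisfy
\[
\|D^jW_N(\zeta')\|\le C\delta^{1-j}\big(1+\delta^{-2}\|\zeta'-\rho\|_{-k}^2\big),\qquad j=1,2,3 .
\]
Hence the function
\[
\Phi(z)=DW_N(\zeta)[\sA^z\rho]+\frac12\sum_iD^2W_N(\zeta)[\sM_i^z\rho,\sM_i^z\rho]+F^z(\rho)
\]
satisfies $\Lip(\Phi)\le C\delta^{-1}w^4$. Recall that $\sA^\theta$ and $q^\theta$ are affine in $\theta$. Taylor's formula and It\^o's isometry then give, for any process $\theta$,
\begin{equation}\label{taylor}
\Big|\E\big[W_N(\zeta+\Xi^\theta(\rho))+\tau F^{\bar\theta}(\rho)\big]-W_N(\zeta)-\tau\E\,\bar\theta(\Phi)\Big|\le C\tau^{3/2}\delta^{-2}w^5\le C\tau\delta w^5 .
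\end{equation}
Apply Lemma \ref{lem:robust} at $\zeta+\delta\xi$ with $b=0$, average over $\xi$, and use \eqref{taylor}. We obtain
\begin{equation}\label{discrete}
W_{N+1}(\zeta)\le W_N(\zeta)+\tau\inf_{\theta\in\fB}\E\,\bar\theta(\Phi)+C\tau\delta w^5 .
\end{equation}
Assumption (a) and a second use of \eqref{taylor} yield, for every $\theta'\in\fB'$,
\begin{equation}\label{stepa}
W_{N+1}(\zeta,\delta^2)\le\E\big[W_N(\zeta+\Xi^{\theta'}(\rho),\delta^2)+\tau F^{\bar\theta'}(\rho)\big]+C\tau\delta w^5 .
\end{equation}

\smallskip\noindent\textit{Step 2.} (one block in case (b))
Fix $\rho\neq0$ and a realization $\vartheta$ of $\bar\theta'$. Choose a deterministic $\theta\in\fB$ as in (b), with $\mu=\rho/|\rho|$. Then $\Xi^\theta(\rho)$ is Gaussian, with mean $\tau\sA^{\bar\theta}\rho$ and covariance $\tau q^{\bar\theta}(\rho)$. By \eqref{q}, there is a constant $C_1$ such that
\[
q^\vartheta(\rho)\le C_1|\rho|^2\sI,\qquad\pm\big(q^\vartheta(\rho)-q^{\bar\theta}(\rho)\big)\le C_1\delta^2|\rho|^2\sI .
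\]
Set $\lambda'=C_1\tau\delta^2|\rho|^2$. Apply Lemma \ref{lem:robust} with $b=(\sA^\vartheta-\sA^{\bar\theta})\rho$, which satisfies $\|b\|_{-k}\le C\delta^2|\rho|$. Then use \eqref{addnoise} to add an independent Gaussian vector with covariance $\tau(q^\vartheta(\rho)-q^{\bar\theta}(\rho))+\lambda'\sI$, a form that lies between $0$ and $2\lambda'\sI$. For every $\zeta'\in H^{2-s}$ this gives
\begin{equation}\label{gaussstep}
\widehat V_{N+1}(\zeta')\le\E\,\widehat V_N(\zeta'+\tau\sA^\vartheta\rho+\xi'')+\tau F^\vartheta(\rho)+C\tau\big(\delta(1+|\rho|^2)+\delta^{-1}\|\zeta'-\rho\|^2_{2-s}\big),
\end{equation}
where $\xi''$ is centered Gaussian with covariance $\tau q^\vartheta(\rho)+\lambda'\sI$. The process $\theta$ no longer appears in \eqref{gaussstep}, so it need not be chosen measurably.

Now let $\lambda\ge C_1\delta^2|\rho|^2$. The martingale increment $\mathsf m=\int_0^\tau\sM^{\theta'_r}\rho\cdot d\bO_r$ has quadratic variation $Q=\tau q^{\bar\theta'}(\rho)\le\lambda\sI$. Given $\bO$, let $\xi'$ be centered Gaussian with covariance $\lambda\sI-Q$. For smooth $\psi$, the random variable $\exp(i\langle\mathsf m,\psi\rangle+\frac12Q[\psi])$ is the final value of a bounded martingale started at $1$. Hence
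\[
\E\,e^{i\langle\mathsf m+\xi',\psi\rangle}=e^{-\frac\lambda2\sI[\psi]}\,\E\,e^{i\langle\mathsf m,\psi\rangle+\frac12Q[\psi]}=e^{-\frac\lambda2\sI[\psi]} .
\]
Thus $\mathsf m+\xi'$ has the law of $\sqrt\lambda\,\xi$, and $W_{N+1}(\zeta,\lambda)=\E\,\widehat V_{N+1}(\zeta+\mathsf m+\xi')$.

Inside this expectation, apply \eqref{gaussstep} with $\zeta'=\zeta+\mathsf m+\xi'$ and $\vartheta=\bar\theta'$. Given $\bO$, the vectors $\xi'$ and $\xi''$ are independent, and their sum is Gaussian with covariance $(\lambda+\lambda')\sI$. Also $\mathsf m+\tau\sA^{\bar\theta'}\rho=\Xi^{\theta'}(\rho)$. We conclude that
\begin{equation}\label{stepb}
W_{N+1}(\zeta,\lambda)\le\E\big[W_N(\zeta+\Xi^{\theta'}(\rho),\lambda+\lambda')+\tau F^{\bar\theta'}(\rho)\big]+C\tau\big(\delta w^2+\delta^{-1}\lambda\big).
\end{equation}

\smallskip\noindent\textit{Step 3.} (iteration)
Fix an $N$-block control $\theta'$ for $\fB'$, and let $\rho_r$ solve \eqref{zakai} from $\mu\in\cP(\T^d)$. Set $\zeta_0=\mu$, and let $\zeta_{j+1}-\zeta_j$ be the increment $\Xi$ over $[j\tau,(j+1)\tau]$ with the state frozen at $\rho_{j\tau}$. By Lemma \ref{lem:zakai}(i) and the Burkholder--Davis--Gundy inequality,
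\[
\E\|\zeta_j-\rho_{j\tau}\|_{-k}^p\le C_p\tau^{p/2}\le C_p\delta^p .
\]
So the weight $w$, evaluated at $(\zeta_j,\rho_{j\tau})$, has bounded moments. In case (a) put $\lambda_j=\delta^2$. In case (b) put
\[
\lambda_j=C_1\delta^2\Big(\max_{i\le j}|\rho_{i\tau}|^2+\tau\sum_{i<j}|\rho_{i\tau}|^2\Big).
\]
In both cases $\E\lambda_N\le C\delta^2$. Apply \eqref{stepa} or \eqref{stepb} on each block, conditionally on the past. In case (b), use \eqref{addnoise} to raise $\lambda_j+\lambda'$ to $\lambda_{j+1}$, at a cost of at most $C(\lambda_{j+1}-\lambda_j)/\delta$. Summing over the blocks gives
\[
W_N(\mu,\lambda_0)\le\E\Big[W_0(\zeta_N,\lambda_N)+\sum_{j<N}\int_{j\tau}^{(j+1)\tau}F^{\theta'_r}(\rho_{j\tau})dr\Big]+C\delta .
\]
By \eqref{close}, the left side is at least $V_N(\mu)-C\delta$. By \eqref{close}, \eqref{Flip} and Lemma \ref{lem:zakai}(i), the right side exceeds the cost of $\theta'$ by at most $C\delta$. Taking the infimum over $\theta'$ ends the proof.
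\end{proof}

\subsection{Proof of Theorem \ref{main}}
The next lemma justifies the factorization used in the formal calculation. It is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:factor}
Let $\alpha$ be a control for \eqref{value2}, and let $(\nu_t)_{t\ge t_1}$ be the accelerated flow with this control, started from $1$ at a time $t_1\ge t_0$. Then, for $t_1\le t\le T$,
\[
\E\|\fm_t-\rho^\e_t\otimes\nu_t\|_{C^{-1}}^2\le C\big(e^{-\kappa(t-t_1)/\e}+\e\log^2\e\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Define $U$ by \eqref{effvalue}. By Lemma \ref{lem:zakai}, $\widetilde U$ is Lipschitz in $\rho$, and
\begin{equation}\label{holder}
|\widetilde U(t,\rho)-\widetilde U(t',\rho)|\le C|\rho|\,|t-t'|^{1/2}.
\end{equation}
Let $V_N^0$ and $V_N^\e$ be the values of $\fB^0$ and $\fB^\e$ for $g=\widetilde{\overline\cG}$. Then $V^0_N=\widetilde U(T-N\tau,\cdot)$.

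\smallskip\noindent\textit{Step 1.} (reduction to blocks)
Let $\e^{3/4}\le\tau\le\e^{1/2}$ and $t_0\le T-\sqrt\e$. Put $t_j=t_0+j\tau$, and choose $N$ with $\tau\le T-t_N<2\tau$. We claim that, for $\mu=\pi^1_*m$,
\begin{equation}\label{reduction}
|U^\e(t_0,m)-V^\e_N(\mu)|+|U(t_0,\mu)-V_N^0(\mu)|\le C\big(\sqrt{\e/\tau}+\sqrt\tau\big).
\end{equation}
The second term is bounded by \eqref{holder}. For the first, fix a control $\alpha$. Let $\nu_t$ be the accelerated flow, reset to $1$ at $t_0,\dots,t_N$, and put $z_t=(\nu_t,\alpha_t)$ and $\mathfrak r_t=\fm_t-\rho^\e_t\otimes\nu_t$. Lemma \ref{lem:factor} gives
\[
\E\int_{t_0}^T\|\mathfrak r_t\|_{C^{-1}}^2dt+\E\|\mathfrak r_T\|^2_{C^{-1}}\le C\e/\tau .
\]
Let $\rho_t$ solve \eqref{zakai} with $\theta_t=\delta_{z_t}$ and $\rho_{t_0}=\mu$. By \eqref{marginal}, the difference $\rho^\e-\rho$ satisfies the equation of Lemma \ref{lem:zakai}(ii), with $e^0=-\dv\pi^1_*(c\,\mathfrak r)$ and $e^1=\pi_*^1(h\,\mathfrak r)$. Therefore $\E\|\rho_t^\e-\rho_t\|_{-s}^2\le C\e/\tau$. Up to an error $C(\sqrt{\e/\tau}+\sqrt\tau)$, the cost of $\alpha$ in \eqref{value2} is thus
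\[
\E\Big[\int_{t_0}^{t_N}F^{z_t}(\rho_t)dt+\widetilde\cG(\rho_{t_N}\otimes\nu_T)\Big].
\]
Minimize first over the control on $[t_N,T]$, conditioning and pasting as after \eqref{recursion}. By Proposition \ref{prop:cell}(ii), the last term becomes $g(\rho_{t_N})$, with error at most $Ce^{-\kappa\tau/\e}$. This proves \eqref{reduction}.

\smallskip\noindent\textit{Step 2.} (the rate)
Take $\delta=\e^{1/8}$ and $\tau=\delta^6$, so that $R=\tau/\e=\delta^{-2}$. By Proposition \ref{prop:cell}(i), condition (a) of Proposition \ref{prop:compare} holds for $(\fB^\e,\fB^0)$ and for $(\fB^0,\fB^\e)$. Hence $|V_N^\e-V_N^0|\le C\delta$ on $\cP(\T^d)$, and \eqref{reduction} gives the rate $\e^{1/8}$.

\smallskip\noindent\textit{Step 3.} ($U$ is a viscosity solution)
The argument after \eqref{recursion} gives, for all small $\tau$,
\[
\widetilde U(t,\rho)=\inf_{\theta\in\fB^0}\E\Big[\int_0^\tau F^{\theta_r}(\rho_r)dr+\widetilde U(t+\tau,\rho_\tau)\Big].
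\]
Let $\phi$ touch $\widetilde U$ at $(t,\rho)$ from above or below, as in Definition \ref{def:visc}. After a cutoff, we may assume that $\phi$ is globally defined and bounded together with its derivatives. By Lemma \ref{lem:zakai}(i), the process leaves a fixed neighborhood of $\rho$ before time $\tau$ with probability $O(\tau^p)$ for every $p$. So replacing $\widetilde U$ by $\phi$ in this identity gives an inequality in the corresponding direction, up to $o(\tau)$. By It\^o's formula, the resulting right side is
\[
\phi(t,\rho)+\tau\Big(\partial_t\phi+\min_{\theta\in\Theta}\{\cL^\theta\phi+F^\theta\}\Big)(t,\rho)+o(\tau).
\]
Both viscosity inequalities follow.

\smallskip\noindent\textit{Step 4.} (smooth subsolutions)
Let $T'\le T$, let $\Theta'\subset\Theta$ be closed and nonempty, and let $g$ be any terminal cost as in Subsection \ref{sec:blocks}. Let $\mathcal V(t,\rho)$ be the value function with horizon $T'$ and $\Theta'$-valued controls. It satisfies \eqref{holder}. We construct $\phi_\delta\in C^{1,2}$ such that, on $[0,T']\times\cM$ and for all $\theta\in\Theta'$,
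\begin{equation}\label{smoothsub}
|\phi_\delta-\mathcal V|\le C\delta(1+|\rho|),\qquad\partial_t\phi_\delta+\cL^\theta\phi_\delta+F^\theta\ge-C\delta(1+|\rho|^5).
\end{equation}
Take $\tau=\delta^6$, and let $W_N=W_N(\cdot,\delta^2)$ be built from the family of all $\Theta'$-valued processes. Set $N(t)=\lfloor(T'-t)/\tau\rfloor$ and
\[
\phi_\delta(t,\rho)=\int W_{N(t-\delta^2r)}(\rho)\,\mathsf k(r)dr,
\]
where $\mathsf k$ is a smooth probability density supported in $(1,2)$. The first bound in \eqref{smoothsub} follows from \eqref{close} and \eqref{holder}. Inequality \eqref{discrete}, with $\zeta=\rho$ and a constant $\theta$, gives
\[
\phi_\delta(t-\tau,\rho)\le\phi_\delta(t,\rho)+\tau(\cL^\theta\phi_\delta+F^\theta)(t,\rho)+C\tau\delta(1+|\rho|^5).
\]
Since $|\partial_t^2\phi_\delta|\le C\delta^{-4}(1+|\rho|)$ and $\tau\delta^{-4}\le\delta$, the second bound follows.

\smallskip\noindent\textit{Step 5.} (comparison)
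The mass $|\rho|$ is a linear function of $\rho$, with $\cL^\theta|\rho|=0$ and $\cL^\theta|\rho|^5\le C|\rho|^5$. For large $C_2$, the function $\varpi=e^{C_2(T-t)}(1+|\rho|^5)$ therefore satisfies $\partial_t\varpi+\cL^\theta\varpi\le-(1+|\rho|^5)$ for all $\theta$.

Let $v$ be a supersolution. Apply Step 4 to $\mathcal V=\widetilde U$, and put $\phi=\phi_\delta-C_3\delta\varpi$ with $C_3$ large. Then $\partial_t\phi+\cL^\theta\phi+F^\theta\ge\delta$ for all $\theta\in\Theta$. The function $\widetilde v-\phi$ is positive at $t=T$ and at $\rho=0$, and it tends to $+\infty$ with $|\rho|$. A negative minimum would contradict Definition \ref{def:visc}. Hence $\widetilde v\ge\phi$, and letting $\delta\to0$ gives $v\ge U$.

Let $u$ be a subsolution, and suppose that $\widetilde u(T',\cdot)\le g$ for some $T'$ and $g$ as in Step 4. Fix $\theta\in\Theta$, and apply Step 4 with $\Theta'=\{\theta\}$ and costs $-F,-g$. For large $C_3$, the function $\phi=-\phi_\delta+C_3\delta\varpi$ satisfies $\partial_t\phi+\cL^\theta\phi+F^\theta<0$. As before, $\widetilde u-\phi$ has no positive maximum on $[0,T']\times\cM$. Letting $\delta\to0$, we get
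\[
\widetilde u(t,\rho)\le\E\Big[\int_0^{T'-t}F^\theta(\rho_r)dr+g(\rho_{T'-t})\Big]\qquad(t\le T').
\]
Now fix $t<T$, let $\tau=(T-t)/N$, and let $V^{\rm c}_j$ be the values of the family of constant $\Theta$-valued processes, with terminal cost $\widetilde{\overline\cG}$. By induction, $\widetilde u(t,\cdot)\le V^{\rm c}_N$. Proposition \ref{prop:compare}(a) gives $V_N^{\rm c}\le U(t,\cdot)+C\tau^{1/6}$ on $\cP(\T^d)$. Letting $N\to\infty$, we conclude that $u\le U\le v$.

\smallskip\noindent\textit{Step 6.} (removal of \textbf{(L)})
The norm $\|\cdot\|_{C^{-s}}$ metrizes the compact space $\cP(\T^{2d})$. By inf-convolution, continuous costs can therefore be approximated, within any $\beta>0$ in the uniform norm, by costs satisfying \textbf{(L)}. This changes \eqref{value2}, the infimum in \eqref{Gbar} and \eqref{effvalue} by at most $(1+T)\beta$ on probability measures. The existence of $\overline\cG$, the continuity of $U$, the convergence of $U^\e$ and the dynamic programming identity follow, so Step 3 still applies. If $u$ is a subsolution, then $u-\beta(1+T-t)$ is a subsolution for the approximate costs, because $\cL^\theta|\rho|=0$. The same holds for supersolutions with the opposite sign. Step 5 and $\beta\to0$ give the comparison principle.
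\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}[Proof of part \textup{(i)}]
We may assume $\eta<1/4$. Take $\tau=\sqrt\e$ and $R=\tau/\e=\e^{-1/2}$. The error in \eqref{reduction} is then $C\e^{1/4}$.

By Proposition \ref{prop:cell}(iii), every realization of the average of an element of $\fB^\e$ is within $C/R$ of some $\theta\in\Theta$ for all the distances $\mathsf d_\mu$. Proposition \ref{prop:compare}(b), with $\delta=\e^{1/4}$, gives $V^0_N\le V_N^\e+C\e^{1/4}$.

Conversely, averages of elements of $\fB^0$ lie in $\Theta$, by convexity. Fix $\theta\in\Theta$ and $\mu$, and let $J=R^{\eta/d}$. Consider $F^z(\mu)$ together with the real Fourier coefficients of $c^z,h^z,K^z$ of frequency at most $J$. These are $\ell\le CJ^{2d}$ functions of $z$, with uniformly bounded Lipschitz constants. By Proposition \ref{prop:cell}(iv) and the uniform smoothness of $c^z,h^z,K^z$, there is a deterministic control such that, for every $p$,
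\[
\mathsf d_\mu(\theta^{\alpha,R},\theta)\le C\ell^2/R+C_pJ^{-p}.
\]
For large $p$, the right side is at most $C_\eta R^{4\eta-1}=C_\eta\e^{1/2-2\eta}$. Since $\sigma_{0,2}=0$, the corresponding element of $\fB^\e$ is deterministic. Proposition \ref{prop:compare}(b), with $\delta=\e^{1/4-\eta}$, gives $V_N^\e\le V_N^0+C_\eta\e^{1/4-\eta}$.
\end{proof}

In the example for part (ii), the controller has to track a Brownian signal. Tracking with accuracy $\delta$ takes about $\delta^{-2}$ changes of the fast state. Each change adds a variance of almost $\e$ to the filter, in a direction penalized by a Lipschitz terminal cost. The total loss is about $\delta+\sqrt\e/\delta$.

\begin{proof}[Proof of part \textup{(ii)}]
\textit{Step 1.} (the data)
Fix an integer $J\ge\max(5,1/\eta)$. Constants may depend on $J$, and $c'$ denotes a small positive constant that may change from line to line. Let
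\[
A=\Big\{\alpha=\frac1J\sum_{j\ge1}3^{-j}\mathsf w_j:\ \mathsf w_j\in\{0,1\}^J\Big\}\subset\R^J,\qquad u(\alpha)=-1+2\sum_{j\ge1}2^{-Jj}[\mathsf w_j],
\]
where $[\mathsf w]\in\{0,\dots,2^J-1\}$ is the integer with binary digits $\mathsf w$. The map $u:A\to[-1,1]$ is continuous and onto, and it has a Borel right inverse. A \emph{cell of level $j$} is a subset of $A$ obtained by fixing $\mathsf w_1,\dots,\mathsf w_j$. Distinct cells of level $j$ are at distance at least $3^{-j}/(2J)$, and $u$ oscillates by at most $2\cdot2^{-Jj}$ on each of them.

On $\T$, define
\[
p_\alpha(y)=1+\sum_{i=1}^J\alpha_i\cos(2\pi iy),\qquad \mathsf g(y)=\big(2\cos(2\pi iy)\big)_{1\le i\le J},\qquad\psi(x)=\cos2\pi x .
\]
Then $p_\alpha\ge1/2$ and $\int \mathsf g\,p_\alpha=\alpha$. Take $d=2$, $n=J+1$, $\sigma_1=\sigma_2=\mathrm{Id}$, $\sigma_{0,2}=0$ and $c=0$. Let $\sigma_{0,1}$ send the first basis vector of $\R^n$ to $(0,1)$ and the others to $0$. Set
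\begin{gather*}
f=\big(\tfrac12(\log p_\alpha)'(y_1),0\big),\qquad h=\big(0,\psi(x_1)(\mathsf g(y_1)-\alpha)\big),\\
\cF(m,\alpha)=|m(\sin2\pi x_2)-u(\alpha)|,\qquad\cG(m)=|m(\psi(x_1))| .
\end{gather*}
Initially, $x_2=0$ and the other three coordinates are independent and uniform. Assumptions \textbf{(A)} and \textbf{(L)} hold. Let $\mathsf b$ be the first component of $O$. The likelihood does not involve the second coordinate of $X$, so for every control
\[
m_t(\sin2\pi x_2)=\chi_t:=e^{-2\pi^2t}\sin(2\pi\mathsf b_t).
\]

A constant control $\alpha$ drives the flow to $p_\alpha(y_1)$. Hence $\delta_{(p_\alpha,\alpha)}\in\Theta$, and $h^z=0$ at $z=(p_\alpha,\alpha)$. In the effective problem, use these points with $u(\alpha_t)=\chi_t$. The conditional law of $x_1$ stays uniform and the cost vanishes. Thus $U(0,\pi_*^1m)=0$.

\smallskip\noindent\textit{Step 2.} (a pathwise lower bound)
By Lemma \ref{lem:zakai}(i), we can fix $T\le1/(2\pi^2)$ so small that, for all $\e$ and all controls, the event
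\[
\Omega_1=\Big\{\sup_{t\le T}|\mathsf b_t|\le\tfrac18,\ \inf_{t\le T}\rho_t^\e(\psi^2)\ge\tfrac14\Big\}
\]
has $\Q$-probability at least $9/10$. Choose $j$ such that $\delta=2^{-Jj}\in[2^{-J}\e^{1/4},\e^{1/4}]$, and put $\varsigma=3^{-j}/(2J)$. Then $\varsigma\ge c'\e^{1/(2J)}$.

Divide $[0,T]$ into intervals $I=[t,t+\delta^2]$, discarding the remainder. Call $I$ \emph{good} if $\mathsf b-\mathsf b_t\le\delta$ on its first third and $\mathsf b-\mathsf b_t\ge10\delta$ on its last third. These events are independent, and their probability is positive and independent of $\delta$. For small $\e$, there are therefore at least $c'\delta^{-2}$ good intervals on an event $\Omega_2$ of probability at least $9/10$. On $\Omega_1$, the derivative of $\chi$ with respect to $\mathsf b$ is at least $1$. So, on a good interval, the values of $\chi$ on the last third exceed those on the first third by at least $8\delta$.

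Fix a control. Let $\nu_t$ be the accelerated flow started at time $0$, which does not depend on $x$, and put $\mathsf y_t=\int \mathsf g(y_1)\nu_t\,dy$. Then $|\dot{\mathsf y}_t|\le C/\e$. We claim that, on $\Omega_1$, every good interval satisfies
\begin{equation}\label{alternative}
\int_I|\chi_t-u(\alpha_t)|dt\ge\frac{\delta^3}2\qquad\text{or}\qquad\int_I|\mathsf y_t-\alpha_t|^2dt\ge c'\e\varsigma^3 .
\end{equation}
Suppose first that $\dist(\mathsf y_t,A)>\varsigma/3$ for some $t\in I$. The distance then exceeds $\varsigma/6$ on a subinterval of length $c'\e\varsigma$, and the second inequality holds. Otherwise, by continuity, $\mathsf y$ stays within $\varsigma/3$ of one cell of level $j$. If $\alpha$ is outside that cell for a time at least $\delta^2/6$, the second inequality holds again, since $\delta^2\ge\e$. If not, $\alpha$ is in the cell for a time at least $\delta^2/6$ in each third of $I$. As $u$ oscillates by at most $2\delta$ on the cell, we have $|\chi_t-u(\alpha_t)|\ge3\delta$ at all these times in the first third, or at all these times in the last third. This proves \eqref{alternative}.

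One of the two inequalities holds for at least half of the good intervals. Hence, on $\Omega_1\cap\Omega_2$,
\begin{equation}\label{pathwise}
\int_0^T|\chi_t-u(\alpha_t)|dt+\Big(\int_0^T|\mathsf y_t-\alpha_t|^2dt\Big)^{1/2}\ge c'\min\big\{\delta,\sqrt\e\,\varsigma^{3/2}/\delta\big\}\ge c'\e^{1/4+1/J}.
\end{equation}

\smallskip\noindent\textit{Step 3.} (conclusion)
By \eqref{marginal}, $M_t=e^{2\pi^2t}\rho^\e_t(\psi)$ is a $\Q$-martingale started at $0$, and
\[
\langle M\rangle_T\ge\int_0^T\big|\fm_t\big(\psi^2(\mathsf g-\alpha_t)\big)\big|^2dt .
\]
By Lemma \ref{lem:factor}, $\fm_t(\psi^2(\mathsf g-\alpha_t))$ differs from $\rho_t^\e(\psi^2)(\mathsf y_t-\alpha_t)$ by $O(\sqrt\e|\log\e|)$ in $L^2(dt\,d\Q)$. This is negligible compared with $\e^{1/4+1/J}$. Let $I_T=\int_0^T|\rho^\e_t|\,|\chi_t-u(\alpha_t)|dt$. Since $|\rho_t^\e|\ge\rho_t^\e(\psi^2)$, estimate \eqref{pathwise} shows that, for small $\e$,
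\[
\Q\big(I_T+\langle M\rangle_T^{1/2}\ge c'\e^{1/4+1/J}\big)\ge\tfrac12 .
\]
Stopping $M$ when $|M|$ reaches a level $\beta$ gives the weak-type inequality $\Q(\langle M\rangle_T\ge\beta^2)\le2\E|M_T|/\beta$. Together with Markov's inequality, this yields $\E I_T+\E|M_T|\ge c'\e^{1/4+1/J}$. The cost of the control is $\E I_T+e^{-2\pi^2T}\E|M_T|$, and the constants do not depend on the control. Hence $U^\e(0,m)\ge c'\e^{1/4+\eta}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Take $\sigma_1=\sigma_2=1$ and $A=\{0,1\}$. Let $p$ be a smooth positive probability density on $\T$ that equals $1/2$ on an open arc. Let $\chi\ge0$ be a smooth nonzero function supported in that arc. Set
\[
f(y,\alpha)=\tfrac\alpha2(\log p)'(y),\qquad h(x,y)=\tfrac12\psi(x)\chi''(y),\qquad\cG(m)=m(\psi^2)-m(\psi)^2 .
\]
Since $f\chi'=0$, the fast generator maps $\chi$ to $\chi''/2$ for both values of the control. It\^o's formula for $\e\psi(X_t)\chi(Y_t)$ gives (i).

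Along the flow \eqref{flow} we have $h^{(\nu_r,\alpha_r)}=\psi\,\frac d{dr}\int\chi\nu_r\,dy$. Hence, for every $\theta\in\Theta$,
\[
h^\theta=0,\qquad K^\theta(x,x')=\iota(\theta)\psi(x)\psi(x'),\qquad\text{where }\iota(\theta)=\int_\cZ\Big(\frac12\int\chi''\nu\,dy\Big)^2\theta(dz).
\]
The control $\alpha\equiv0$ gives $\iota=0$. Now let $\alpha$ alternate between $0$ and $1$ on intervals of a large fixed length $L$. The two stationary densities are $1$ and $p$. By Lemma \ref{lem:flow}, on each interval after the first, $\int\chi\nu_r$ changes by at least $\frac14\int\chi$. By the Cauchy--Schwarz inequality, the limit occupation measures of this control have $\iota>0$. Thus $\iota(\Theta)=[0,\iota^*]$ with $\iota^*>0$, which gives the equation in (ii). Equation \eqref{HJ1} is semilinear because only $f$ depends on the control.

For (iii), the value with $h=0$ is $1/2$. In the effective problem, use a constant $\theta$ with $\iota(\theta)=\iota^*$. Then $e^{2\pi^2t}\rho_t(\psi)$ is a martingale with quadratic variation $\iota^*\int_0^te^{4\pi^2r}\rho_r(\psi^2)^2dr>0$, so $\rho_T(\psi)$ does not vanish almost surely. Since $\E\rho_T(\psi^2)=1/2$,
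\[
U(0,\pi^1_*m)\le\tfrac12-\E\big[\rho_T(\psi)^2/|\rho_T|\big]<\tfrac12 .
\]
Theorem \ref{main} completes the proof.
\end{proof}

\appendix

\section{Gaussian measures on Sobolev spaces}\label{app:gauss}

We use two standard facts; see \cite{Bog}. First, let $Q$ be a quadratic form on $H^k$ with $0\le Q\le\lambda\sI$, where $\sI[\psi]=\|\psi\|_k^2$. The embedding $H^{-k}\subset H^{2-s}$ is Hilbert--Schmidt. Hence there is a centered Gaussian vector $\xi'$ in $H^{2-s}$ with $\E\langle\xi',\psi\rangle^2=Q[\psi]$, and it satisfies $\E\|\xi'\|_{2-s}^p\le C_p\lambda^{p/2}$.

Second, the vector $\xi$ with covariance $\sI$ has Cameron--Martin space $H^{-k}$. Let $\Psi:H^{-s}\to\R$ be continuous with quadratic growth, and set $W(\zeta)=\E\Psi(\zeta+\delta\xi)$. For $v\in H^{-k}$, the Cameron--Martin formula reads
\[
W(\zeta+v)=\E\Big[\Psi(\zeta+\delta\xi)\exp\Big(\frac{\widehat v(\xi)}\delta-\frac{\|v\|_{-k}^2}{2\delta^2}\Big)\Big],
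\]
where $\widehat v(\xi)$ is centered Gaussian, linear in $v$, and of variance $\|v\|_{-k}^2$. Differentiating in $v$ shows that $W$ is smooth on $H^{-k}$ and that, for every constant $\beta$,
\begin{equation}\label{CM}
\|D^jW(\zeta)\|\le C_j\delta^{-j}\big(\E|\Psi(\zeta+\delta\xi)-\beta|^2\big)^{1/2},\qquad j\ge1 .
\end{equation}

\section{Technical proofs}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
We may take $\omega_0=0$. The process $\widehat Y_r-\sigma_{0,2}\omega_r$ has volatility $\sigma_2$ and drift $b(r,x,y)=f(x,y+\sigma_{0,2}\omega_r,\alpha_r)$. All $(x,y)$-derivatives of $b$ are bounded uniformly in $\omega$ and $\alpha$. It suffices to prove the lemma for this process.

Let $E\subset\T^d$ have Lebesgue measure at least $1/2$. By Girsanov's theorem and the Cauchy--Schwarz inequality, the probability of being in $E$ after one unit of time is bounded below by a positive constant, uniformly in the initial time and position. Every Borel set or its complement has measure at least $1/2$. So the unit-time transition kernel contracts total variation by a fixed factor. This proves the first assertion, and we may assume $\kappa\le1/4$.

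Fix $x$, and let $v$ have zero mean and solve
\begin{equation}\label{FP}
\partial_rv=\tfrac12\tr(\sigma_2\sigma_2^\top D^2_{yy}v)-\dv_y(bv).
\end{equation}
The energy estimate and interpolation give, for every $j\ge0$ and some $c'>0$,
\[
\frac d{dr}\|v\|_j^2\le-c'\|v\|_{j+1}^2+C_j\|v\|_j^2\le-\|v\|_j^2+C_j'\|v\|_{L^1}^2 .
\]
Together with the decay in $L^1$, this yields $\|v_r\|_j\le C_je^{-\kappa(r-r')}\|v_{r'}\|_j$ for $r'\le r$.

Now let $v$ solve \eqref{FP} with $v_0=1$. The functions $v-1$ and $\partial_x^\beta v$, for $\beta\ne0$, have zero mean in $y$ and vanish at $r=0$. They solve \eqref{FP} with the respective sources
\[
-\dv_yb\qquad\text{and}\qquad-\sum_{\beta'<\beta}\binom\beta{\beta'}\dv_y\big(\partial_x^{\beta-\beta'}b\;\partial_x^{\beta'}v\big),
\]
which have zero mean. Duhamel's formula and induction on $|\beta|$ bound these functions in every $H^j$, uniformly in $x$ and $r$. Sobolev embedding concludes the proof.
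\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zakai}]
We start with (ii). Integration by parts in $H^{-s}$ and the bounds on the coefficients give
\begin{align*}
2\langle\sA^\theta\Delta,\Delta\rangle_{-s}&\le-\|\sigma_1^\top D\Delta\|_{-s}^2-\|\sigma_{0,1}^\top D\Delta\|_{-s}^2+C\|\Delta\|_{-s}\|D\Delta\|_{-s},\\
\|\sM^\theta\Delta+e^1\|_{-s}&\le\|\sigma_{0,1}^\top D\Delta\|_{-s}+C\|\Delta\|_{-s}+\|e^1\|_{-s}.
\end{align*}
Apply It\^o's formula to $\|\Delta\|_{-s}^2$. The terms $\|\sigma_{0,1}^\top D\Delta\|_{-s}^2$ cancel. Since $\sigma_1$ is invertible, Young's inequality absorbs the remaining gradient terms, and Gronwall's lemma gives (ii).

For (i), a solution is given by the Kallianpur--Striebel formula $\rho_r(\psi)=|\rho|\,\E[Z_r\psi(X_r)\,|\,\bO]$. Here $X$ is the signal of Remark \ref{rem:sensors} under the reference probability, started from the law $\rho/|\rho|$. The process $Z$ is the stochastic exponential of $\int h^\theta(X)\cdot dO+\sum_j\int\gamma_j^\theta(X)dO^j$.

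The mass of any $\cM$-valued solution is a local martingale with $d\langle|\rho|\rangle_r\le C|\rho_r|^2dr$. This gives the moment bound, and then uniqueness follows from (ii). The bound on the increments follows from $\|\sA^\theta\rho\|_{2-k}+\|\sM^\theta\rho\|_{2-k}\le C|\rho|$ and the Burkholder--Davis--Gundy inequality. The coefficients of \eqref{marginal} obey the same bounds, so the estimates also hold for $\rho^\e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Let $\ell=\min\{t-t_1,\kappa^{-1}\e|\log\e|\}$ and $t'=t-\ell$, and let $\|\psi\|_{C^1(\T^{2d})}\le1$. All the error bounds below are random variables that do not depend on $\psi$. First,
\begin{equation}\label{freeze}
\big|\fm_t(\psi)-\E[Z_{t'}\psi(X_{t'},Y_t)\,|\,O]\big|\le C\,\E\big[|Z_t-Z_{t'}|+Z_{t'}|X_t-X_{t'}|\;\big|\;O\big],
\end{equation}
and the right side has second moment at most $C\ell$. Taking $\psi$ independent of $y$ gives, in particular, $\E\|\rho^\e_t-\rho^\e_{t'}\|_{C^{-1}}^2\le C\ell$.

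Let $\mathscr H$ be the $\sigma$-field generated by the whole path of $O$, the initial condition, and $B^1,B^2$ up to time $t'$. Given $\mathscr H$, the increments of $B^2$ after $t'$ are Brownian. On $[t',t]$,
\[
dY_r=\e^{-1}f(X_{t'},Y_r,\alpha_r)dr+\e^{-1/2}\sigma_2(dB^2_r+v_r\,dr)+\e^{-1/2}\sigma_{0,2}dO_r,
\]
where
\[
v_r=\sigma_2^{-1}\Big[\e^{-1/2}\big(f(X_r,Y_r,\alpha_r)-f(X_{t'},Y_r,\alpha_r)\big)-\sigma_{0,2}h(X_r,Y_r,\alpha_r)\Big].
\]
The process $v$ is bounded, and $|v_r|\le C(1+\e^{-1/2}|X_r-X_{t'}|)$. With $v=0$, the equation is \eqref{frozen} at $x=X_{t'}$, run at speed $1/\e$. By Girsanov's theorem, Pinsker's inequality and Lemma \ref{lem:flow}, the total variation distance between $\nu_t(X_{t'},\cdot)$ and the law of $Y_t$ given $\mathscr H$ is at most
\[
\mathsf e=C\Big(\E\Big[\int_{t'}^t|v_r|^2dr\,\Big|\,\mathscr H\Big]\Big)^{1/2}+Ce^{-\kappa\ell/\e}.
\]
The variable $Z_{t'}$ is $\mathscr H$-measurable, and $\nu_t$ is a function of $O$. Therefore
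\begin{equation}\label{mix}
\big|\E[Z_{t'}\psi(X_{t'},Y_t)\,|\,O]-(\rho^\e_{t'}\otimes\nu_t)(\psi)\big|\le C\,\E[Z_{t'}\mathsf e\,|\,O],
\end{equation}
and the right side has second moment at most $C(\ell+\ell^2/\e+e^{-2\kappa\ell/\e})$.

Finally, $\|(\rho_t^\e-\rho_{t'}^\e)\otimes\nu_t\|_{C^{-1}}\le C\|\rho_t^\e-\rho_{t'}^\e\|_{C^{-1}}$, because $\cN$ is bounded in $C^1$. Combine this with \eqref{freeze} and \eqref{mix}, and take the supremum over a countable dense set of $\psi$. The choice of $\ell$ gives the result.
\end{proof}

\end{document}
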